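# How Small Can a Faithful Recurrent Circuit Be? Exponential Lower Bounds in Every Linear Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model can have simple behavior and contain no simple circuit. We prove this for token-conditioned linear recurrences with outputs in $[-1,1]$, measuring error in the worst case over all token sequences. For every $\varepsilon\in(0,1)$ we construct arbitrarily large $n$-unit models that a recurrence with $O(\varepsilon^{-3}\log^3 n)$ units imitates within $\varepsilon$ forever. Yet deleting even one unit, in any linear basis, gives all-time error at least 1, the error of the empty circuit. Refitting biases, initial state and readout does not help. At tolerance $1/2$, the best $k$-unit circuit lasts $n/(n-k)$ steps, up to a factor $O(\log^2 n)$. A second family has $s$-unit imitations but needs $2^{\Omega_\varepsilon(s)}$-unit circuits, and this growth is optimal for models with orthogonal transitions. A stretched-exponential gap holds with four tokens. The examples are constructed, not trained, and rely on linear dependences among their token matrices.

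## 1 Introduction

A certificate is useful only if there is a small circuit to certify. Anonymous (2026) shows how to certify that a fixed masked recurrence follows its model at every execution length. The parity circuits certified there keep 14 of 16 units, or 23–25 of 32. That paper notes that sparsity depends on the basis, and distinguishes masking from fitting an unrestricted smaller recurrence.

The natural improvement is to choose the basis together with the mask, as learned alignments do (Geiger et al., 2023). Classical results encourage this. A minimal exact realization is always a projection of the original recurrence (Kiefer, 2020). For time-invariant systems with one input and one output, every strictly proper model of lower order is obtainable by truncation (Gallivan et al., 2003). This suggests a question: *if a small recurrence imitates a model at every length, must some basis reveal a small faithful circuit?*

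It need not. Every circuit obeys the linear relations among the model's token matrices, and those relations can rule out every economical way of storing the input. We make three contributions. **First**, we give explicit models with polylogarithmic-size imitations from which no unit can be deleted at any tolerance below 1 (Theorem 4). **Second**, we determine how long their best circuits of each size stay faithful at tolerance $1/2$, up to logarithmic factors (Corollary 5). **Third**, we show that the largest gap for bounded orthogonal models is exponential, and that four tokens already give a superpolynomial gap (Theorems 7 and 8). These bounds are unconditional and apply to every discovery or verification algorithm.

## 2 What is being compared?

A *model* has a finite vocabulary, a fixed initial state $x_0\in\mathbb R^n$ and a scalar output:

$$x_{t+1}=A_{a_t}x_t,\qquad y_t=Cx_t. \tag{1}$$

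We compare it with a $k$-unit *recurrence*

$$r_{t+1}=\widehat A_{a_t}r_t+o_{a_t},\qquad \widehat y_t=\widehat Cr_t+o,\qquad r_0\in\mathbb R^k. \tag{2}$$

All words are legal. Following Anonymous (2026), the risks are

$$\mathcal R_H=\max_{|w|\le H}|y(w)-\widehat y(w)|,\qquad \mathcal R_\infty=\sup_H\mathcal R_H .$$

The validity horizon $H_\varepsilon$ is the supremum of the integers $H\ge0$ with $\mathcal R_H\le\varepsilon$, or $-1$ if there are none. An *$\varepsilon$-surrogate* is any recurrence with $\mathcal R_\infty\le\varepsilon$. Logarithms have base two.

A mask in an arbitrary basis is a possibly oblique projection $P=EZ$, where $ZE=I_k$. With ablation value $\mu$, its *circuit* is

$$z_0=Px_0+(I-P)\mu,\qquad z_{t+1}=PA_{a_t}z_t+(I-P)\mu,\qquad \widehat y_t=Cz_t.$$

In the coordinates $r=Zz$, this has the form (2) with $\widehat A_a=ZA_aE$.

Our lower bounds cover a larger class. Call a recurrence *derived* from the model if, for all real coefficients $\alpha_a$,

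$$\sum_a\alpha_aA_a=0\quad\Longrightarrow\quad\sum_a\alpha_a\widehat A_a=0. \tag{3}$$

Its offsets, initial state and readout are arbitrary. Applying one linear map to every $A_a$ always gives (3). Thus every circuit is derived, and remains so when combined with edge masks, soft gates or rescalings shared across tokens.

**Relation to model reduction.** Petrov–Galerkin reductions with a common projection for all tokens are derived recurrences. Table 1 places the lower bounds next to the closest results.

*Table 1: Projection compared with unrestricted approximation.*

| Result | Setting | Relationship to this work |
|---|---|---|
| Minimal realization (Kiefer, 2020) | Any vocabulary; zero error | Projection is optimal. This fails at every tolerance in $(0,1)$. |
| Universality of truncation (Gallivan et al., 2003) | Time-invariant; one input and output | Projection loses nothing. With switching it can lose exponentially. |
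| Singular value automata (Balle et al., 2019) | Square-summable outputs | Gives upper bounds for one truncation. We bound all truncations from below, in worst-case error. |
| Approximate representations (Moore & Russell, 2010) | Mean-square multiplication error | Contains the one-step dimension factor that Lemma 2 iterates. |

## 3 Inherit the relations; lose the memory

Our models store parities. Let $V$ be a finite vector space over $\mathbb F_2$ with a distinguished nonzero vector $\iota$. A character is a homomorphism $\chi:V\to\{\pm1\}$. It is *odd* if $\chi(\iota)=-1$.

Fix a group $\Gamma$ of linear automorphisms of $V$, and subspaces $U_1,\dots,U_m$ whose sum is $V$. A register $v\in V$ starts at $0$ and receives two kinds of token.

- A *shift token* $(j,u)$ adds $u$ to the register. There is one for each $j$ and each $u\in U_j$.
- A *linear token* applies an element of $\Gamma$. We require every element of $\Gamma$ to be a product of exactly $\ell$ linear tokens.

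Let $\Omega$ be a multiset of characters invariant under $\chi\mapsto\chi\circ\gamma$ for $\gamma\in\Gamma$. The model $M(\Omega)$ has one unit holding $\chi(v)$ for each $\chi\in\Omega$, and outputs their mean $f_\Omega(v)$. Its matrices are signed permutations, because $\chi(\gamma v+u)=\chi(u)(\chi\circ\gamma)(v)$.

Call $\Omega$ *locally defined* if it contains every character that agrees on each $U_j$ with some member of $\Omega$. That member may depend on $j$.

**Lemma 1 (Inherited zeros).** *If $\Omega$ is locally defined, every recurrence derived from $M(\Omega)$ satisfies:*

$$\text{for each odd }\chi\notin\Omega\text{ there is a }j\text{ with }\sum_{u\in U_j}\chi(u)\widehat A_{j,u}=0. \tag{4}$$

A *random block* consists of a fixed length-$\ell$ word for a uniform $\gamma\in\Gamma$, followed by $(1,u_1),\dots,(m,u_m)$ with independent uniform $u_j\in U_j$. Write $v^{(L)}$ and $r^{(L)}$ for the register and recurrence state after $L$ independent blocks. Let $\Pi_L$ be mean-square projection onto the affine functions of $r^{(L)}$.

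**Lemma 2 (Decay of linearly readable memory).** *For every $k$-unit recurrence and every $\Gamma$-orbit $O$ of nontrivial characters,*

$$\sum_{\chi\in O}\big\|\Pi_L\,\chi(v^{(L)})\big\|_2^2\le |O|\,(k/|O|)^L .$$

**Theorem 3 (Basis-independent risk bound).** *Let $\Omega$ be an invariant set of $n$ odd characters whose orbits have at least $N$ elements. Let $L\ge1$ and $T=L(\ell+m)+m$. Against $M(\Omega)$, every $k$-unit recurrence satisfying (4) has*

$$\max_{|w|=T}|y(w)-\widehat y(w)|\ \ge\ 1-2\sqrt n\,(k/N)^{L/2}. \tag{5}$$

*In particular, $k<N$ implies $\mathcal R_\infty\ge1$.*

**Why it works.** After a random prefix, either shift the register to $0$ or shift it to $\iota$. A faithful recurrence must distinguish these endings. By (4), it can do so only through linear information about the parities in $\Omega$. Each block spreads that information evenly over an orbit, and $k$ units keep at most a fraction $k/N$ of it. Nothing refreshes the state, so the losses multiply. No stability or conditioning assumption is needed.

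## 4 Simple behavior without small circuits

**Theorem 4 (No deletable unit).** *For every $\varepsilon\in(0,1)$ there are arbitrarily large $n$ and explicit $n$-unit models with signed permutation matrices, outputs in $[-1,1]$ and at most $8\varepsilon^{-3}\log^4n$ tokens, such that:*

1. *There is an $\varepsilon$-surrogate with at most $8\varepsilon^{-3}\log^3n$ units.*
2. *Every derived recurrence with $k<n$ units has $\mathcal R_\infty\ge1$. More precisely, for every integer $L\ge1$,*
$$\mathcal R_{2(L+1)\log n}\ge1-2\sqrt n\,(k/n)^{L/2}.$$
3. *Every $k$-unit coordinate mask with zero ablation has $\mathcal R_H\le(H+1)(n-k)/n$.*

The constant 1 is optimal, since the empty circuit with zero ablation attains it.

**Two fingerprints.** The register holds a sign and two polynomials $p,c$. Tokens include the updates $c\leftarrow c+pb$, and the output approximately tests whether both polynomials vanish. The surrogate evaluates them at points. Evaluation respects multiplication, so updating $c(\tau)$ requires only $p(\tau)$. The model rescales the coefficients of $c$ before evaluating it. This is an equally good zero test, but updating it requires all of $p$. The inherited relations prevent a circuit from exchanging the second fingerprint for the first.

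**Corollary 5 (Size and horizon).** *For these models and $1\le k<n$, let $H^*(k)$ be the largest value of $H_{1/2}$ among $k$-unit circuits in all bases. Then*

$$\left\lfloor\frac{n}{2(n-k)}\right\rfloor-1\ \le\ H^*(k)\ \le\ 2\log n\left(2+\frac{\log(16n)}{\log(n/k)}\right)=O\!\left(\frac{n\log^2n}{n-k}\right).$$

For example, every circuit with at most $n^{0.99}$ units fails within $O(\log n)$ steps. Failure comes early enough to survive damping.

**Corollary 6 (Contraction does not help).** *The matrices in Theorem 4 can be multiplied by $\rho=1-\Theta(1/\log^2n)$ so that the surrogate bound still holds, while every derived recurrence with at most $n/2$ units has $\mathcal R_\infty>1/2$.*

Here $\|\rho A_a\|_\infty<1$, so the error-contraction test of Anonymous (2026) succeeds with block length one.

The next result optimizes the gap and the vocabulary separately.

**Theorem 7 (Exponential gap; four tokens).** *For every $\varepsilon\in(0,1)$ there is $\kappa>0$ such that each of the following holds for infinitely many $s$. There is a model with signed permutation matrices, outputs in $[-1,1]$ and an $s$-unit $\varepsilon$-surrogate, which has:*

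- *(a) $O_\varepsilon(s)$ tokens, and $\mathcal R_\infty\ge1$ for every derived recurrence with fewer than $2^{\kappa s}$ units;*
- *(b) four tokens, and $\mathcal R_\infty\ge1$ for every derived recurrence with fewer than $2^{s^\kappa}$ units.*

Part (b) uses only the relation $A_1+A_2+A_3+A_4=0$.

**Theorem 8 (Matching upper bound).** *Suppose a model has orthogonal matrices, outputs in $[-1,1]$ and an $s$-unit $\varepsilon$-surrogate, where $0<\varepsilon\le1$. Then, in some basis, it has a zero-ablation circuit with at most $(5/\varepsilon)^{2s+4}$ units and $\mathcal R_\infty\le7\varepsilon$.*

Fix $\varepsilon<1/7$ and a circuit tolerance in $[7\varepsilon,1)$. For these orthogonal models, $2^{O(s)}$ units therefore always suffice, and $2^{\Omega(s)}$ are sometimes necessary.

**Scope.** A lower bound valid in all bases needs some linear dependence. Without it, an oblique mask can install an arbitrary mechanism.

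**Proposition 9 (Independent images).** *Consider a recurrence (2) with zero offsets. Suppose $E\in\mathbb R^{n\times k}$ satisfies $CE=\widehat C$, and that $x_0$, the columns of $E$ and the columns of all $A_aE$ are jointly linearly independent. Then that recurrence is a zero-ablation circuit of the model.*

Dependences among token matrices are automatic when transitions are linear in an embedding whose dimension is smaller than the vocabulary.

## 5 Discussion and limitations

Failure to find a small certified circuit need not reflect a weak search, a loose certificate or a poor basis. Nor does it show that the model's behavior is complicated. Approximate imitation and circuit extraction can differ exponentially, even for finite-state parity recurrences.

The results are asymptotic and concern worst-case error. They do not show that training produces these obstructions. Nonlinear feature maps and token-dependent masks can violate (3) and are not covered. We do not settle vocabularies of two or three tokens, a fully exponential gap with a fixed vocabulary, or upper bounds for nonorthogonal models.

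## AI use statement

An AI system produced this paper, including its proofs. The proofs have not been formally verified.

## A Proofs and constructions

### A.1 Inherited zeros and memory decay

*Proof of Lemma 1.* If $\chi\notin\Omega$, there is a $j$ such that no $\omega\in\Omega$ agrees with $\chi$ on $U_j$. The matrix $A_{j,u}$ is diagonal with entries $\omega(u)$. Orthogonality of the characters of $U_j$ gives $\sum_u\chi(u)A_{j,u}=0$. Apply (3). □

*Proof of Lemma 2.* Put $\pi_\chi=\Pi_i\,\chi(v^{(i)})$ and $e_i=\sum_{\chi\in O}\|\pi_\chi\|_2^2$. Since $e_0=|O|$, it suffices to prove $e_{i+1}\le ke_i/|O|$.

The next block gives $v^{(i+1)}=\gamma v^{(i)}+u$. Here $\gamma$ is uniform in $\Gamma$, $u$ is uniform in $V$, and $\gamma$, $u$ and the past are independent. Define

$$Y_\chi=\chi(u)\,\pi_{\chi\circ\gamma}.$$

Condition on this block. Every affine function of $r^{(i+1)}$ becomes an affine function of $r^{(i)}$. The difference

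$$\chi(v^{(i+1)})-Y_\chi=\chi(u)\big[(\chi\circ\gamma)(v^{(i)})-\pi_{\chi\circ\gamma}\big]$$

is orthogonal to all such functions. Averaging over the block gives $\Pi_{i+1}\chi(v^{(i+1)})=\Pi_{i+1}Y_\chi$.

Averaging over $u$ shows that the $Y_\chi$ have mean zero and are pairwise orthogonal. Since $\chi\circ\gamma$ is uniform in $O$, each has squared norm $e_i/|O|$.

Choose an orthonormal basis $1,F_1,\dots,F_{k'}$ for the affine functions of $r^{(i+1)}$, where $k'\le k$. Bessel's inequality gives

$$e_{i+1}=\sum_{j=1}^{k'}\sum_{\chi\in O}\langle F_j,Y_\chi\rangle^2\le k\,\frac{e_i}{|O|}.\qquad\square$$

### A.2 From output agreement to readable memory

*Proof of Theorem 3.* Let $\eta$ be the left side of (5). We may assume $\eta<1$, so $|\widehat y|\le2$ on words of length $T$.

For $\mathbf u\in U_1\times\dots\times U_m$, let $\widehat y(r;\mathbf u)$ be the output after reading $(1,u_1),\dots,(m,u_m)$ from state $r$. Let $\Phi(r,v)$ be its average over the tuples with sum $v$. Every $v$ has equally many such tuples, so Fourier expansion gives

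$$\Phi(r,v)=\sum_\chi\Phi_\chi(r)\chi(v),\qquad \Phi_\chi(r)=\mathbb E_{\mathbf u}\big[\chi(u_1)\cdots\chi(u_m)\,\widehat y(r;\mathbf u)\big].$$

Each $\Phi_\chi$ is affine in $r$, with linear part

$$\widehat C\ \mathbb E\big[\chi(u_m)\widehat A_{m,u_m}\big]\cdots\mathbb E\big[\chi(u_1)\widehat A_{1,u_1}\big].$$

By (4), $\Phi_\chi$ is constant for every odd $\chi\notin\Omega$.

Now take $r=r^{(L)}$ and $v=v^{(L)}$. An ending with sum $v$ returns the register to $0$, where the model outputs $1$. An ending with sum $v+\iota$ makes it output $-1$. Therefore

$$1-\eta\le\tfrac12\big(\Phi(r,v)-\Phi(r,v+\iota)\big)=\sum_{\chi\text{ odd}}\Phi_\chi(r)\chi(v).$$

Take expectations. The register $v$ is uniform, so the terms with constant $\Phi_\chi$ vanish. In the remaining terms we may replace $\chi(v)$ by $\Pi_L\chi(v)$, because $\Phi_\chi$ is affine. Cauchy–Schwarz yields

$$1-\eta\le\Big(\mathbb E\sum_{\chi\in\Omega}\Phi_\chi(r)^2\Big)^{1/2}\Big(\sum_{\chi\in\Omega}\|\Pi_L\chi(v)\|_2^2\Big)^{1/2}.$$

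Since $|\Phi(r,\cdot)|\le2$, Parseval's identity bounds the first factor by $2$. Lemma 2, summed over orbits, bounds the second by $\sqrt n\,(k/N)^{L/2}$. This proves (5). For $k<N$, let $L\to\infty$. □

### A.3 The small fingerprint

All three constructions share the following setup. Let $F$ be a field of size $q$ and characteristic two. Put $\psi(z)=(-1)^{\operatorname{Tr}z}$, with the trace taken to $\mathbb F_2$. Every character of a finite $F$-vector space equals $\psi\circ\xi$ for a unique $F$-linear functional $\xi$.

Take finite-dimensional $F$-spaces $\mathcal A,\mathcal B,\mathcal C$ of polynomials, or of functions on an irreducible curve, with $\mathcal A\mathcal B\subseteq\mathcal C$. Set

$$V=\mathbb F_2\oplus\mathcal A\oplus\mathcal C,\qquad \iota=(1,0,0),\qquad S_b(\sigma,p,c)=(\sigma,p,c+pb)\quad(b\in\mathcal B).$$

Let $\mathcal T$ be a set of $F$-rational evaluation points. Define the multiset $\Omega_0$ of characters

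$$(\sigma,p,c)\mapsto(-1)^\sigma\psi\big(\alpha p(\tau)+\beta c(\tau)\big),\qquad \alpha,\beta\in F,\ \tau\in\mathcal T.$$

Composing with $S_b$ replaces $\alpha$ by $\alpha+\beta b(\tau)$, so $\Omega_0$ is invariant under every $S_b$. It has $q^2|\mathcal T|$ members, and

$$f_{\Omega_0}(\sigma,p,c)=(-1)^\sigma\Pr_{\tau\in\mathcal T}\big[p(\tau)=c(\tau)=0\big]. \tag{6}$$

Write $\Delta(\sigma,p,c)=(-1)^\sigma\mathbf 1[p=c=0]$. If nonzero elements of $\mathcal A$ and $\mathcal C$ vanish on at most a fraction $\delta$ of $\mathcal T$, then $|f_{\Omega_0}-\Delta|\le\delta$.

### A.4 A model with one orbit

*Proof of Theorem 4.* Fix $d\ge2$ and let $q$ be the least power of two with $q\ge2d/\varepsilon$. Let $\mathcal A=\mathcal B$ consist of the polynomials of degree below $d$, and $\mathcal C$ of those of degree at most $2d-2$. Take $\mathcal T=F^\times$.

**Tokens.** For $\beta,\tau\in F^\times$ put

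$$D_{\beta,\tau}(\sigma,p,c)=\big(\sigma,\ p(\tau X),\ \beta c(\tau X)\big).$$

Conjugation by $D_{\beta,\tau}$ sends $S_b$ to $S_{\beta b(\tau X)}$. Hence the maps $D_{\beta,\tau}S_b$ form a group $\Gamma$. It preserves $\Omega_0$, since the maps $D$ rescale the indices $\beta$ and $\tau$. The linear tokens are all $D_{\beta,\tau}$ and all $S_{\alpha X^i}$ with $\alpha\in F$ and $0\le i<d$. Thus $\ell=d+1$.

The shift subspaces are:

- $\{0,\iota\}$;
- the lines $FX^i\subseteq\mathcal A$ for $0\le i<d$;
- the spaces $\operatorname{span}_F(1,X,X^j)\subseteq\mathcal C$ for $2\le j\le2d-2$.

Thus $m=3d-2$. The number of tokens is at most $(2d-3)q^3+q^2+2dq+2\le2dq^3$.

**Model.** Let $\zeta$ generate $F^\times$. For $c=\sum_jc_jX^j$ put $\widetilde c=\sum_j\zeta^{\binom j2}c_jX^j$. Let $\Omega$ consist of

$$\chi_{\xi,\beta,\tau}(\sigma,p,c)=(-1)^\sigma\psi\big(\xi(p)+\beta\widetilde c(\tau)\big),$$

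where $\xi$ is any linear functional on $\mathcal A$ and $\beta,\tau\in F^\times$. Restriction to $\operatorname{span}_F(1,X)\subseteq\mathcal C$ determines $\beta$ and $\beta\tau$. These characters are therefore distinct, and $n=q^d(q-1)^2$.

The same observation shows that $\Omega$ is locally defined. A locally matching character must use the same pair $(\beta,\tau)$ on every $\operatorname{span}_F(1,X,X^j)$. It must also be odd, and $\Omega$ places no restriction on $\mathcal A$.

Composing with $D_{\beta',\tau'}$ sends $(\beta,\tau)$ to $(\beta\beta',\tau\tau')$ and permutes the functionals $\xi$. Composing with $S_b$ adds to $\xi$ the functional

$$p\mapsto\beta\,\widetilde{pb}(\tau)=\beta\sum_{i,j<d}\big(\zeta^{\binom i2}\tau^ip_i\big)\,\zeta^{ij}\,\big(\zeta^{\binom j2}\tau^jb_j\big).$$

The Vandermonde matrix $(\zeta^{ij})_{i,j<d}$ is invertible because $d\le q-1$. Every functional therefore arises from some $b$. Hence $\Omega$ is invariant and forms one orbit.

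**Part 1.** Averaging over $\xi$ gives $f_\Omega=0$ when $p\ne0$. The average of $\psi(\beta z)$ over $\beta\ne0$ is $1$ for $z=0$ and $-1/(q-1)$ otherwise. A nonzero $\widetilde c$ has at most $2d-2$ roots. For $(p,c)\ne(0,0)$, these facts and (6) give

$$-\frac1{q-1}\le(-1)^\sigma f_\Omega\le\frac{2d-2}{q-1},\qquad 0\le(-1)^\sigma f_{\Omega_0}\le\frac{2d-2}{q-1}.$$

The outputs agree when $p=c=0$. They therefore always differ by at most $(2d-1)/(q-1)\le\varepsilon$. The surrogate $M(\Omega_0)$ has fewer than $q^3$ units. The size and vocabulary bounds follow from $q<4d/\varepsilon$ and $2d\le\log n$.

**Part 2.** Apply Lemma 1 and Theorem 3 with $N=n$. Here $T\le4d(L+1)\le2(L+1)\log n$.

**Part 3.** Each coordinate of $z_t$ is either zero or equal to the corresponding coordinate of $x_t$. A signed permutation preserves the number of zeros, and masking adds at most $n-k$. At time $t$ there are at most $(t+1)(n-k)$ zeros, each changing the output by $1/n$. □

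*Proof of Corollary 5.* Part 3 gives the lower bound. For the upper bound, use part 2 with the least $L$ such that $(n/k)^L>16n$. Finally, $\log(n/k)\ge(n-k)/n$. □

*Proof of Corollary 6.* Take $L=\lceil\log n\rceil+6$ and $\rho=1-1/(8(L+1)\log n)$. Damping preserves all linear relations and multiplies the time-$t$ output by $\rho^t$. The equally damped surrogate stays within $\varepsilon$.

Given a derived recurrence with $k\le n/2$, divide its output by $\rho^T$ and apply (5) against the undamped model. Since $\rho^T\ge3/4$, its original error is at least $\frac34\cdot\frac34>\frac12$. □

### A.5 Random blocks, curves and a clock

*Proof of Theorem 7.* Use the setup of A.3 with $\Gamma=\{S_b:b\in\mathcal B\}$. The linear tokens are the identity and the maps $S_b$ for $b$ in an $\mathbb F_2$-basis of $\mathcal B$.

**A common construction.** Let $h\ge2$ divide $\log q$, and put $\theta=\log(2^h-1)/h<1$. Suppose

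$$|\mathcal C|^\theta\,|\mathcal A|<|\mathcal B|. \tag{7}$$

Write $\mathcal C$ as a direct sum of $h$-dimensional $\mathbb F_2$-subspaces $\mathcal C_j$. Exactly $|\mathcal C|^\theta$ characters of $\mathcal C$ are nontrivial on every summand. We claim that the decomposition can be chosen so that each of them is also nontrivial on $p\mathcal B$ for every nonzero $p\in\mathcal A$.

Apply a uniformly random $\mathbb F_2$-linear automorphism to a fixed decomposition. Each of these characters becomes a uniform nontrivial character. There are no zero divisors, so $|p\mathcal B|=|\mathcal B|$. The probability of being trivial on $p\mathcal B$ is thus at most $1/|\mathcal B|$. A union bound and (7) prove the claim.

Fix such a decomposition. Let $\Omega$ consist of the odd characters of $V$ that are nontrivial on every $\mathcal C_j$. It is invariant because $S_b$ fixes $\iota$ and $\mathcal C$ pointwise.

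For $\chi\in\Omega$, consider the homomorphism $b\mapsto(p\mapsto\chi(0,0,pb))$ into the character group of $\mathcal A$. By the claim, its image has trivial annihilator, so it is onto. Every orbit in $\Omega$ therefore has $|\mathcal A|$ elements.

As shift subspaces take the $\mathcal C_j$, together with $\operatorname{span}_{\mathbb F_2}(\iota,p)$ for $p$ in an $\mathbb F_2$-basis of $\mathcal A$. Then $\Omega$ is locally defined. If $\operatorname{wt}(c)$ counts the nonzero components of $c$, its output is

$$f_\Omega(\sigma,p,c)=(-1)^\sigma\,\mathbf 1[p=0]\left(\frac{-1}{2^h-1}\right)^{\operatorname{wt}(c)}. \tag{8}$$

**Part (a).** We use two published facts.

- For every square prime power $q$, there are smooth projective geometrically irreducible curves over $\mathbb F_q$ with genus $g\to\infty$ and $(\sqrt q-1+o(1))g$ rational points (Garcia & Stichtenoth, 1995).
- For a rational point $P_\infty$, let $\mathcal L_j$ be the space of functions with a pole of order at most $j$ there and no other pole. A nonzero member has at most $j$ zeros. By Riemann–Roch, $\dim\mathcal L_j=j+1-g$ for $j\ge2g-1$.

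Choose $h$ with $1/(2^h-1)\le\varepsilon/2$. Next choose an integer $K$ with $\theta(K+2)<K-2$. Finally choose a power $q$ of $4^h$ with $\sqrt q-1>4(K+2)/\varepsilon$. These choices depend only on $\varepsilon$. Set

$$\mathcal A=\mathcal L_{2g},\qquad\mathcal B=\mathcal L_{Kg},\qquad\mathcal C=\mathcal L_{(K+2)g}.$$

Condition (7) reads $\theta((K+1)g+1)<(K-2)g$, which holds for $g\ge1$.

For large $g$, let $\mathcal T$ consist of $\lceil2(K+2)g/\varepsilon\rceil$ rational points other than $P_\infty$. Both (6) and (8) are then within $\varepsilon/2$ of $\Delta$. Hence $M(\Omega_0)$ is an $\varepsilon$-surrogate with $s=q^2|\mathcal T|=\Theta_\varepsilon(g)$ units. There are $O_\varepsilon(g)$ tokens. Lemma 1 and Theorem 3 apply with $N=q^{g+1}=2^{\Omega_\varepsilon(s)}$.

**Part (b): the surrogate.** Take $h=2$, so $\theta<4/5$. Put $W=\lceil\log_3(2/\varepsilon)\rceil$. For a large power $q$ of $4$, let $d=\lfloor q^{1/(2W+2)}\rfloor$. Let $\mathcal A,\mathcal B,\mathcal C$ be the polynomials of degree below $d$, $9d$ and $10d$, and let $\mathcal T=F$. Condition (7) holds.

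There are $5d\log q$ summands $\mathcal C_j$. The set $J=\{c':\operatorname{wt}(c')\le W\}$ thus has at most $(1+15d\log q)^W$ elements. Give $M(\Omega_0)$ the output

$$\sum_{c'\in J}(-1/3)^{\operatorname{wt}(c')}f_{\Omega_0}\big(v+(0,0,c')\big).$$

This is a linear readout, since shifting $v$ multiplies each unit by a fixed sign. Replacing $f_{\Omega_0}$ by $\Delta$ changes it by at most $10d|J|/q=o(1)$. The resulting function is within $3^{-W}\le\varepsilon/2$ of (8). For large $q$, this gives error at most $\varepsilon$ at every $v$, using $q^3$ units.

**Part (b): four tokens.** Arrange the operations in $Q=15d\log q$ slots, each containing four operations with the identity first.

- Each shift subspace supplies its four translations.
- Each basis element $b$ of $\mathcal B$ supplies the maps sending $v$ to $v$, $v+\iota$, $S_bv$ and $S_bv+\iota$.

In each slot the four matrices of $M(\Omega)$ sum to zero. For shift slots, this holds because every member of $\Omega$ is nontrivial on the subspace. For the others, adding $\iota$ negates the matrix.

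Take $Q$ copies of the state space, start in the first, and sum their readouts. Token $a\in\{1,2,3,4\}$ moves copy $i$ to copy $i+1$ cyclically, applying operation $a$ of slot $i$. These are signed permutation matrices with $A_1+A_2+A_3+A_4=0$. Exactly one copy is occupied at any time. The same construction on $M(\Omega_0)$ gives an $\varepsilon$-surrogate with $s=Qq^3\le q^4$ units for large $q$.

Consider a $k$-unit recurrence derived from this four-token model. Simulate operation $a$ of slot $i$ by the word $1^{i-1}a\,1^{Q-i}$. This defines a $k$-unit recurrence on the original vocabulary whose risk against $M(\Omega)$ is no larger. Its matrices

$$\widehat A_1^{\,Q-i}\,\widehat A_a\,\widehat A_1^{\,i-1}$$

sum to zero in each slot. An odd character outside $\Omega$ is trivial on some $\mathcal C_j$, so (4) holds. Theorem 3 applies with

$$N=q^d\ge2^{2d}\ge2^{s^{1/(8W+8)}}.\qquad\square$$

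### A.6 Extracting a circuit from a surrogate

*Proof of Theorem 8.* The closure $G$ of the products of token matrices is a compact semigroup of orthogonal matrices, hence a group. Put $f(g)=Cgx_0$, so $|f|\le1$ on $G$. Define the continuous left-invariant pseudometric

$$D(h,h')=\sup_{g\in G}|f(gh)-f(gh')|.$$

**Covering.** For each prefix $w$, the function $w'\mapsto\widehat y(ww')$ has supremum norm at most $2$. These functions depend affinely on the surrogate state, so their span has dimension at most $s+1$. The volume bound gives an $\varepsilon$-net among them of size at most

$$(1+4/\varepsilon)^{s+1}\le(5/\varepsilon)^{s+1}=:M.$$

Prefixes whose functions are $\varepsilon$-close give matrices at $D$-distance at most $3\varepsilon$. By density, $M$ closed balls of radius $3\varepsilon$ cover $G$. The ball $B$ of that radius about the identity therefore has Haar probability $\beta\ge1/M$. Left invariance also gives $B=B^{-1}$.

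**Smoothing.** On $L^2(G)$ define

$$\mathcal K\varphi(g)=\beta^{-1}\int_B\varphi(gh)\,dh.$$

This operator is self-adjoint, commutes with left translations, and has squared Hilbert–Schmidt norm $1/\beta$. Moreover,

$$\|\mathcal K\varphi\|_\infty\le\min\{\|\varphi\|_\infty,\ \beta^{-1/2}\|\varphi\|_2\},\qquad\|\mathcal Kf-f\|_\infty\le3\varepsilon.$$

Let $\Pi$ project onto its eigenspaces with eigenvalues of modulus at least $\varepsilon\sqrt\beta$. The range of $\Pi$ is invariant under left translation. Its dimension is at most $(\varepsilon\beta)^{-2}\le(5/\varepsilon)^{2s+4}$. For $\varphi=\mathcal K^2\Pi f$,

$$\|f-\varphi\|_\infty\le\|f-\mathcal K^2f\|_\infty+\beta^{-1/2}\|\mathcal K(I-\Pi)f\|_2\le7\varepsilon.$$

**Masking.** The finite-dimensional space of functions $g\mapsto Cgx$, $x\in\mathbb R^n$, is invariant under $\mathcal K$. By self-adjointness it is invariant under $\Pi$. Hence $\varphi(g)=Cgx'$ for some $x'$.

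Let $R=\operatorname{span}(Gx')$, let $c'$ be the orthogonal projection of $C^\top$ onto $R$, and let $S=\operatorname{span}(Gc')\subseteq R$. The linear map $z\mapsto(g\mapsto z^\top gx')$ is injective on $R$. It sends $h^\top c'$ to the translate $g\mapsto\varphi(hg)$. Thus $\dim S\le\operatorname{rank}\Pi$.

Let $x''$ be the orthogonal projection of $x'$ onto $S$. Since $gx''\in R$ and $g^\top c'\in S$,

$$Cgx''=c'^\top gx''=c'^\top gx'=\varphi(g).$$

If $x_0\in S$, any projection onto the invariant space $S$ gives an exact circuit. Otherwise choose a projection $P$ onto $S$ whose kernel contains $x_0-x''$. Its zero-ablation circuit starts at $x''$, remains in $S$, and outputs $\varphi$. □

### A.7 Independent images

*Proof of Proposition 9.* By independence, there is a linear map $Z$ with $ZE=I_k$, $ZA_aE=\widehat A_a$ for every $a$, and $Zx_0=r_0$. Take $P=EZ$. □

## B Related work and sources of ideas

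**Projection and pruning.** Gallivan et al. (2003) and Halevi (2004) study which reduced time-invariant models are projections. The separations above concern the corresponding approximation question under switching. Ferre' et al. (2026) separate neuron pruning from weight pruning in feedforward networks, whereas our comparison allows every linear basis and an unrelated surrogate. Enflo's (1973) counterexample to the approximation property is a qualitative antecedent: requiring a finite-rank approximation to respect given linear spaces can obstruct it. That construction is not used here.

**Fingerprints and codes.** The surrogate is a standard small-bias construction (Naor & Naor, 1993; Alon et al., 1992). Ambainis & Freivalds (1998) use this kind of averaging to make automata exponentially smaller. Multiplication of algebraic-geometric codes over a fixed field is familiar from secure computation (Chen & Cramer, 2006). The exponent identity in A.4 is the one behind Bluestein's chirp transform, and the clock in A.5 adapts the alphabet reduction of Blondel & Tsitsiklis (1997).

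**Representation dimension.** The mixing principle behind Lemma 2 comes from quasirandom groups (Gowers, 2008). Moore & Russell (2010) obtain the factor $\sqrt{k/N}$ for matrix-valued functions that are unitary in expectation. Lemma 2 is a many-step form that permits offsets and needs no normalization. The smoothing in A.6 is the standard convolution argument from the Peter–Weyl theorem. The contribution here is to combine inherited relations with two competing fingerprints, forcing every faithful circuit to track a large orbit that a surrogate can avoid.
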